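# The Optimal Price of Local Misspecification in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A function class is locally misspecified at level $\zeta$ if it approximates Bellman backups to within $\zeta$ in $L_p$ under the distribution of every policy. Known guarantees multiply $\zeta$ by at least the square root of a dimension. We determine the optimal exponent for every $p\ge2$ when the sample complexity may be polynomial in the number of actions $A$. For a class of log-cardinality $d$, we give an algorithm that does not know $\zeta$ and has regret
$$O\big(d^{1/(p+2)}H\zeta K\big)+\widetilde O\big(d^2H^5\sqrt{AK}\big)$$
over $K$ episodes of length $H$. No algorithm with polynomial sample complexity achieves a smaller exponent, even if its complexity may also depend polynomially on the eluder dimension and arbitrarily on $H$. Under the fourth-moment assumption of Li and Yang, the optimal factor is therefore $\widetilde\Theta(d^{1/6})$. We also prove that a polynomial factor is unavoidable for locally misspecified linear MDPs.

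## 1 Introduction

Reinforcement learning (RL) in a large state space relies on a function class, and that class is rarely exact. An agent that optimizes against an imperfect approximator can steer towards its errors. A small approximation error $\zeta$ may then cause a much larger loss in value. The ratio of the two, called the *amplification*, decides how accurate a representation must be before it is useful.

Li and Yang [1] showed that value-based and model-based algorithms tolerate *locally bounded* misspecification, in which the error need only be small on average under each policy. For value-based learning they bound the first four moments of the error. Their regret has a linear term of order $\sqrt{d_E}\,\zeta K$, up to horizon and logarithmic factors, where $d_E$ is the eluder dimension.

This square root agrees with the familiar lower bounds for misspecified linear models [2, 3]. Those bounds, however, use either superpolynomially many actions or an assumption weaker than approximation of all Bellman backups. In the other direction, a *global* error bound allows amplification to be removed in coverable MDPs [4]. These results leave a basic question open: *how much locally bounded misspecification can a sample-efficient agent tolerate?*

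We answer it for errors measured in $L_p$ with $p\ge2$. For a class $\mathcal F$ with $d=\log|\mathcal F|$, the optimal amplification exponent is exactly $1/(p+2)$.

| Error bound | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|
| Mean square | $d^{1/4}$ | $(d/\log d)^{1/4}$ |
| Fourth moment, as in [1] | $d^{1/6}$ | $(d/\log d)^{1/6}$ |
| $p$-th moment, $p\ge2$ | $d^{1/(p+2)}$ | $(d/\log d)^{1/(p+2)}$ |

Thus the square root can be improved, but a local error bound is polynomially more costly than a global one. The upper bound keeps the $\sqrt K$ statistical rate and adapts to $\zeta$. Our results are statistical: the algorithm is not computationally efficient.

The exponent has a short explanation. An $L_p$ error of $\zeta$ can conceal an event of probability $\rho=\zeta^p$. Suppose that many policies each reach their own set of states, and reach the others' sets with probability about $\rho$. One bounded value function can then encode about $1/(\rho\zeta^2)$ bits in its expectations under these policies, read at accuracy $\zeta$. The class must represent all these bits, which suggests $d\approx\zeta^{-(p+2)}$. The upper bound makes this precise through the volume of a zonotope. The lower bound attains it with an MDP that runs an interactive proof about a secret polynomial.

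## 2 Related work

**Misspecified bandits.** Amplification of order $\sqrt d$ is necessary, up to logarithms, for linear bandits with very many actions [3]. For contextual bandits, regression-based algorithms pay $\sqrt A\,\zeta$ per round [5], and adaptation to unknown average misspecification is studied in [6]. With few actions, importance weighting removes amplification in bandits. Our lower bound therefore needs the sequential structure of RL.

**RL with function approximation.** Approximation of all Bellman backups was introduced with a global error bound in [7], generalizing linear MDPs [8]. Local errors appear in the policy-based analysis of [9], in the linear analysis of [10], and for general classes in [1]. Recent work treats misspecification in KL-regularized RL through eluder-type complexities [11].

The closest work is that of Amortila, Cao and Krishnamurthy [4]. They avoid amplification under $L_\infty$ misspecification and bounded coverability by comparing two functions only where they disagree substantially. They also observe that proper regression under a fixed covariate shift must amplify $L_2$ errors. Our tests adapt their disagreement filter. Our bounds concern an online agent that chooses its own data, under local errors and with no coverability assumption.

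**Borrowed techniques.** Global optimism with elimination follows [12]. Inverse-gap sampling, with an induction that compares estimated and true gaps, follows [5, 13]. The lower bound draws on the sum-check protocol [14], list decoding for low-degree tests [15], and rich observations that hide a latent state [16].

## 3 Preliminary

### 3.1 Episodic RL

An MDP has a finite state space $\mathcal S$ of arbitrary size, a set $\mathcal A$ of $A$ actions, and a fixed initial state $s_1$. For $h\in[H]$, it has an unknown kernel $P_h$ and an unknown deterministic reward $r_h:\mathcal S\times\mathcal A\to[0,1/H]$. Returns therefore lie in $[0,1]$.

Policies are Markov and may be randomized. Let $J(\pi)$ be the expected return, $J^*=\max_\pi J(\pi)$, and $\Delta(\pi)=J^*-J(\pi)$. An agent that plays $\pi^1,\dots,\pi^K$ has
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Delta(\pi^k).$$

### 3.2 Function approximation

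The agent receives a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,2]$. Set $d=\max\{1,\lceil\log|\mathcal F|\rceil\}$. An infinite class can be replaced by a sup-norm $1/K$-cover. For $1\le p<\infty$, local errors are measured by
$$\|\xi\|_{h,p}=\sup_\pi\big(\mathbb E_\pi|\xi(s_h,a_h)|^p\big)^{1/p}.$$

**Notation.** The law of $s_h$ under $\pi$ is $\nu_h^\pi$, and $\nu(V)=\sum_s\nu(s)V(s)$. Inside $\mathbb E_\pi$, a function with subscript $h$ is evaluated at step $h$. We write $x_+=\max\{x,0\}$. We denote by $d_E\ge1$ an upper bound on the eluder dimension [17] of $\mathcal F$ at scale $1/(KH)$.

## 4 A Robust RL Algorithm with General Function Approximation

For a sufficiently large absolute constant $C_0$, define
$$\gamma=\max\Big\{\frac1{2p},\frac1{p+2}\Big\},\qquad R=16d^{p\gamma},\qquad B=200H^2,\qquad \iota=d+\log\frac{2KH}\delta,$$
$$m_0=\lceil C_0ABR\iota\rceil,\qquad N=2dH(H+1),\qquad \Lambda=90BN\sqrt{m_0K}.$$
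Phase $j\ge0$ has accuracy $\tau_j=2^{-j}$ and batch size $m_j=4^jm_0$. Within a phase we drop the index $j$ and put $\kappa=\tau/(2R)$.

### 4.1 Confidence sets and plans

Let $\eta_0=1/(8H)$, $c_h=(H-h+1)/H$, and
$$\mathcal G=\mathcal F\cup\{(f-(1-\eta_0)f')_+:f,f'\in\mathcal F\}.$$
A *target* is a pair $y=(\eta,V)$ with $\eta\in\{1,\eta_0\}$ and
$$V(s)=\max_a\min\Big\{c_i,\ f(s,a)+\frac{|f'-f''|(s,a)}{4H}\Big\}$$
for some $i\in[H+1]$ and $f,f',f''\in\mathcal G$. Its backup is $T_hy=\eta r_h+P_hV$. The algorithm keeps a shrinking confidence set $\mathcal C_h(y)\subseteq\mathcal G$ for every step and target.

There are two types of *plan*.

- A type I plan has $\eta=1$ and bonuses $u_h=0$. It seeks reward.
- A type II plan has $\eta=\eta_0$ and bonuses $u_h=|f_h'-f_h''|/(4H)$, where $f_h'$ and $f_h''$ lie in a common step-$h$ confidence set. It seeks uncertainty that is large relative to the regret of reaching it.

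A plan of either type starts from $V_{H+1}=0$ and, for $h=H,\dots,1$, chooses
$$y_h=(\eta,V_{h+1}),\qquad f_h\in\mathcal C_h(y_h),\qquad Q_h=\min\{c_h,f_h+u_h\},\qquad V_h=\max_aQ_h(\cdot,a).$$
Its policy is greedy for $Q$.

### 4.2 Exploration and elimination

Each phase first fixes an arbitrary type I plan, with policy $\pi^g$ and gaps $g_h=V_h-Q_h\in[0,1]$. Define
$$\mathrm{cost}(\pi)=\sum_h\mathbb E_\pi g_h,\qquad b_h=\tau+g_h/B.$$
The distribution $\mu_h(\cdot|s)$ gives probability $\tau/[A(\tau+g_h(s,a))]$ to each $a\ne\pi_h^g(s)$, and the remainder to $\pi_h^g(s)$. The policy $\pi^{(h)}$ follows $\pi$ before step $h$, uses $\mu_h$ at step $h$, and follows $\pi^g$ afterwards. Put $\pi^{(H+1)}=\pi$. Then
$$\frac1{\mu_h}\le\min\Big\{\frac{2A}\tau,\frac{ABb_h}\tau\Big\},\qquad \mathrm{cost}(\pi^{(h)})\le\mathrm{cost}(\pi)+\tau.\tag{1}$$

For $f,f'\in\mathcal G$, let
$$U_h^{f,f'}(s)=\max_a\big(|f-f'|(s,a)-4b_h(s,a)\big)_+,$$
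and fix a maximizer $\hat a=\hat a(s)$. Let $\varsigma$ be the sign of $(f-f')(s,\hat a)$. For a target $y=(\eta,V)$, a step-$h$ transition $(s,a,r,s')$ has score
$$X(y,f,f')=\mathbf 1\{U_h^{f,f'}(s)>0\}\left[\frac{\mathbf 1\{a=\hat a\}}{\mu_h(\hat a|s)}\,\varsigma\,\big(f(s,\hat a)-\eta r-V(s')\big)-2b_h(s,\hat a)\right].$$

**Algorithm 1** (input: $\mathcal F,p,K,\delta$). Set every $\mathcal C_h(y)=\mathcal G$, set $\underline J=0$, and let $\hat\pi$ be arbitrary. For $j=0,1,\dots$, while $m_j\le K$, fix the gaps $g$ and run $dH$ rounds of type I followed by $dH$ rounds of type II. Each round proceeds as follows.

1. Choose a plan of the given type that maximizes $V_1(s_1)$. Let $\pi$ be its policy.
2. For each $h\in[H+1]$, run a *batch* of episodes of $\pi^{(h)}$. End it after $m$ episodes, or after the first episode at which the gaps observed in the batch sum to at least $8B\tau m$.
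3. For every $h\le H$ and every $y$, delete $f$ from $\mathcal C_h(y)$ if, for some $f'\in\mathcal G$, the step-$h$ scores $X(y,f,f')$ in batch $h$ sum to more than $2\kappa m$.
4. If batch $H+1$ has $m$ episodes and mean return $\hat J>\underline J+\tau$, set $\underline J=\hat J-\tau$ and $\hat\pi=\pi$.

*Commitment rule.* Let $\underline J_k$ be the value of $\underline J$ before episode $k$, and let $\mathrm{ret}_k$ be that episode's return. Play $\hat\pi$ in all remaining episodes as soon as the phases end, no plan exists, or $\sum_{i\le k}(\underline J_i-\mathrm{ret}_i)>\Lambda$. Stop after $K$ episodes in all cases.

## 5 Theoretical Analysis

**Assumption 1** (Local misspecification). There is $\zeta>0$ such that, for every $h\in[H]$ and $V:\mathcal S\to[0,1]$, some $f\in\mathcal F$ satisfies
$$\|f-r_h-P_hV\|_{h,p}\le\zeta.$$

### 5.1 Regret upper bound

**Theorem 1** (Regret with unknown $\zeta$). There is an absolute constant $C$ such that, under Assumption 1, Algorithm 1 satisfies with probability at least $1-\delta$
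$$\mathrm{Regret}(K)\le C\,d^{\gamma}H\zeta K+C\,d^2H^5\sqrt{AK\log(2KH/\delta)}.$$
For $p\ge2$, the exponent is $\gamma=1/(p+2)$.

Appendix A contains the proof.

**Remark** (Comparison with [1]). Li and Yang use rewards in $[0,1]$ and average the fourth moment over steps. With their parameter denoted by $\zeta'$, rescaling gives Assumption 1 with $p=4$ and $\zeta=H^{-3/4}\zeta'$. In their units our linear term is $O(d^{1/6}H^{5/4}\zeta'K)$, and theirs is $\widetilde O(d_E^{1/2}H^{3/2}\zeta'K)$. For linear classes, $d$ and $d_E$ are both at most the feature dimension up to logarithms, though they can differ in general. Our $\sqrt K$ term is larger than theirs and contains $\sqrt A$. Some dependence on $A$ is necessary for an exponent below $1/2$, by [3].

**Remark** (Global errors). A global error bound implies Assumption 1 for every $p$. Taking $p=2+\log d$ makes $d^\gamma\le e$, in line with [4].

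### 5.2 Matching lower bound

**Theorem 2.** Fix $p\ge1$ and $H\ge3$. There is $C=C(p,H)$ such that, for every sufficiently large $d$, there are a class $\mathcal F$ and a family of MDPs with the following properties.

1. The number of actions satisfies $d\le A\le d^C$. Also, $\log|\mathcal F|\le d$, and the eluder dimension is at most $A^3$ at every scale.
2. Every member satisfies Assumption 1 with $\zeta=C(\log d/d)^{1/(p+2)}$.
3. For every algorithm and every $K\le A^{H/2}/4$, some member has $\mathbb E\,\mathrm{Regret}(K)\ge K/(2H)$.

Appendix B contains the proof. For $p=4$, these layered MDPs also satisfy the value-based assumption of [1] after rescaling.

**Corollary 3** (The optimal exponent). Fix $p\ge2$. Call $\theta\ge0$ achievable if some algorithm guarantees, under Assumption 1,
$$\mathbb E\,\mathrm{Regret}(K)\le C_H\big(d^\theta\zeta K+(d\,d_EA)^kK^{1-\epsilon}\big),$$
where $k,\epsilon>0$ are constants and $C_H$ depends only on $H$. The smallest achievable exponent is $1/(p+2)$.

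*Proof.* Theorem 1 with $\delta=1/(2K)$ achieves this exponent. If $\theta<1/(p+2)$, apply Theorem 2 with a fixed $H>\max\{2,10k/\epsilon\}$ and $K=\lfloor A^{H/2}/4\rfloor$. Since $d\,d_EA\le A^5$, the proposed bound is $o(K)$ as $d\to\infty$, a contradiction. ∎

Polynomial amplification is also necessary for linear models.

**Theorem 4** (Linear MDPs). Fix $p\ge1$ and $H\ge3$. For arbitrarily large $n$, there is a family of MDPs with known features $\phi(s,a)$ in the probability simplex of $\mathbb R^n$ and $\sqrt n\le A\le n^H$, for which part 3 of Theorem 2 holds. Each member is approximated by a linear MDP in $\phi$, with reward errors and total-variation transition errors of $\|\cdot\|_{h,p}$-norm $O_H(n^{-1/(3p)})$.

Under the usual norm bounds, Theorem 1 applies to a cover of clipped linear functions with $d=O(n\log(nK))$. For linear MDPs with $p=4$, the optimal exponent thus lies in $[1/12,1/6]$.

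## 6 Conclusion

For $p\ge2$, sample-efficient RL tolerates local misspecification up to order $d^{-1/(p+2)}$ and no further, apart from logarithmic and horizon factors. The lower bound is proved at this threshold and does not exclude better amplification for much smaller $\zeta$. The exact exponents for $1\le p<2$ and for linear MDPs remain open, as does a computationally efficient version of Theorem 1.

## Appendix A: Analysis of the Algorithm

### A.1 A volume bound on exploration

The first lemma limits how often a new policy can expose an error that earlier policies missed.

**Lemma A.1.** Suppose that Assumption 1 holds, $\tau\ge64\zeta$, and
$$R\ge\max\{16\sqrt d,\ d(64\zeta/\tau)^2\}.$$
Fix $h$. For $t\in[n]$, let $\nu_t=\lambda_t\nu_h^{\pi_t}$ with $\lambda_t\in[0,1]$, and let $U_t:\mathcal S\to[0,1]$. If
$$\nu_t(U_t)\ge\tau,\qquad \nu_i(U_t)\le\tau/R\quad\text{for all }i<t,$$
then $n<d$.

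*Proof.* Suppose otherwise, and keep only the first $d$ indices.

*Normalization.* Let $x=32\zeta/\tau\le1/2$ and
$$w_t=xU_t\,\mathbf 1\Big\{x^2\sum_{i>t}U_i\le\tfrac12\Big\}.$$
At each state, considering the first index whose indicator equals one gives $\sum_tw_t^2\le x^2+1/2\le1$. By Markov's inequality, the $t$-th indicator vanishes on a set of $\nu_t$-measure at most $2x^2d\tau/R\le\tau/2$. Hence the $d\times d$ matrix $M_{it}=\nu_i(w_t)/(2\zeta)$ satisfies
$$M_{tt}\ge8,\qquad \sum_{i<t}M_{it}^2\le256d/R^2\le1.$$

*A large determinant.* Let $v_t^\top$ be row $t$ of $M$, and let $\Sigma_t=I+\sum_{i<t}v_iv_i^\top$. By Cauchy–Schwarz, $v_t^\top\Sigma_t^{-1}v_t\ge M_{tt}^2/(\Sigma_t)_{tt}\ge32$. Therefore
$$\det(I+M^\top M)=\prod_t(1+v_t^\top\Sigma_t^{-1}v_t)\ge33^d.\tag{2}$$

*A small volume.* Let $V:\mathcal S\to[0,1]$. For $h\ge2$, Assumption 1 at step $h-1$ gives one $f\in\mathcal F$ such that
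$$\big|\nu_i(V)-\lambda_i\mathbb E_{\pi_i}(f-r_{h-1})(s_{h-1},a_{h-1})\big|\le\zeta\quad\text{for all }i.$$
So the vectors $(\nu_i(V))_{i\le d}$ are covered by $|\mathcal F|$ cubes of side $2\zeta$. For $h=1$, the same conclusion follows by applying the assumption at step 1 to the constant function $V(s_1)$.

Let $\Gamma$ be the matrix with rows $\nu_i$, augmented by the $d$ columns of $2\zeta I$. The zonotope $\mathcal Z=\Gamma[0,1]^{|\mathcal S|+d}$ is covered by $|\mathcal F|$ cubes of side $4\zeta$.

Write $M=O(M^\top M)^{1/2}$ with $O$ orthogonal. Let $W$ have rows $(w_t(s))_{t\le d}$ for $s\in\mathcal S$, followed by the rows of $O$. All its rows have norm at most one, and $\Gamma W=2\zeta(M+O)$. Lemma C.1 gives
$$(2\zeta)^d\prod_i(1+\sigma_i)=|\det(\Gamma W)|\le\mathrm{vol}(\mathcal Z)\le e^d(4\zeta)^d,$$
where the $\sigma_i$ are the singular values of $M$. Thus $\det(I+M^\top M)\le(4e^2)^d<33^d$, contradicting (2). ∎

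Call phase $j$ *valid* if $m_j\le K$ and $\tau_j\ge64d^\gamma\zeta$. The valid phases form an initial segment. In each of them, $\tau$ and $R$ satisfy the conditions of Lemma A.1, because $p\gamma\ge\max\{1/2,\,1-2\gamma\}$.

### A.2 Confidence sets

For a given batch and score $X$, let
$$\bar b=\mathbb E\big[\mathbf 1\{U_h^{f,f'}(s)>0\}\,b_h(s,\hat a)\big].$$
Expectations for a batch are conditional on the history before it.

**Lemma A.2** (Concentration). With probability at least $1-\delta$, the following hold for all batches, all prefix lengths $n\le m$, and all $y,f,f'$.

- (a) $\big|\sum_{i\le n}X_i-n\mathbb EX\big|\le n\bar b+\kappa m$.
- (b) If the batch policy has cost $c$, the gaps observed in its first $n$ episodes sum to within $nc/2+B\tau m$ of $nc$.
- (c) The mean return of a batch with $m$ episodes is within $\tau$ of its policy's value.
- (d) $\big|\sum_{i\le k}(\mathrm{ret}_i-J(\pi^i))\big|\le\sqrt{K\iota}$ for every $k\le K$.

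*Proof.* Each batch is a prefix of a conditionally i.i.d. sequence. There are at most $K$ batches and $K$ prefix lengths. Also $|\mathcal G|\le2e^{2d}$, and there are at most $2(H+1)|\mathcal G|^3$ targets. The logarithmic factor in the union bound is therefore $O(\iota)$.

By (1) and $b_h\le2$, we have $|X|\le8A/\tau$ and $\mathbb EX^2\le24AB\bar b/\tau$. Bernstein's inequality and AM–GM bound the deviation in (a) by $n\bar b+O(AB\iota/\tau)$. This proves (a), since $\kappa m\ge C_0AB\iota/(2\tau)$.

The gaps of one episode sum to a number in $[0,H]$, so the same argument bounds the deviation in (b) by $nc/2+O(H\iota)$. Parts (c) and (d) follow from Hoeffding's inequality and its maximal martingale form. ∎

We work on this event from now on.

For $y=(\eta,V)$, we have $T_hy=(r_h+P_hV)-(1-\eta)r_h\ge0$. Applying Assumption 1 to $V$ and to the zero function, we can therefore fix $\bar f_{h,y}\in\mathcal G$ with
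$$\|\bar f_{h,y}-T_hy\|_{h,p}\le2\zeta.\tag{3}$$

**Lemma A.3** (Elimination). In valid phases, $\bar f_{h,y}$ is never deleted from $\mathcal C_h(y)$. If $f\in\mathcal C_h(y)$ survives a batch of $n$ episodes of $\pi^{(h)}$ in such a phase, then
$$\frac nm\,\nu_h^\pi\big(U_h^{f,\bar f_{h,y}}\big)\le\frac{2\tau}R.$$

*Proof.* Write $\bar f=\bar f_{h,y}$ and $\xi(s)=\max_a|\bar f-T_hy|(s,a)$. A policy may choose the maximizing action at step $h$, so (3) gives $\nu_h^\pi(\xi^p)\le(2\zeta)^p$. Hence
$$\nu_h^\pi((\xi-\tau)_+)\le\tau(2\zeta/\tau)^p\le\frac\tau{32d^{p\gamma}}=\kappa.$$
Since $b_h\ge\tau$, every $U=U_h^{f,f'}$ satisfies $\mathbb E[\xi\mathbf 1\{U>0\}]\le\bar b+\kappa$.

For $f=\bar f$, this gives $\mathbb EX\le\kappa-\bar b$. By Lemma A.2(a), the total score is at most $2\kappa m$, so $\bar f$ survives.

For $f'=\bar f$ and $U(s)>0$, we have
$$\varsigma\,(f-T_hy)(s,\hat a)\ge U(s)+4b_h(s,\hat a)-\xi(s).$$
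Thus $\mathbb EX\ge\mathbb EU+\bar b-\kappa$. If $f$ survives, Lemma A.2(a) yields $n\mathbb EU\le4\kappa m$. ∎

### A.3 Analysis of one phase

Let $(\mathrm I_j)$ be the following statement at the start of phase $j$. For all policies $\pi$, targets $y_h$, and functions $f_h\in\mathcal C_h(y_h)$,
$$\sum_h\mathbb E_\pi|f_h-T_hy_h|\le\tfrac12\Delta(\pi)+B\tau_j.$$
The left side is at most $2H$, so $(\mathrm I_0)$ holds.

**Lemma A.4.** Suppose that phase $j$ is valid and $(\mathrm I_j)$ holds. Each batch in the phase has regret at most $44B\tau_jm_j$. If the phase is completed, then $(\mathrm I_{j+1})$ holds and $J^*-\underline J\le19H\tau_j$.

*Proof.* For a plan, write $J_u(\pi)=\eta J(\pi)+\sum_h\mathbb E_\pi u_h$. Both types of plan satisfy $u_h+T_hy_h\le c_h$, so clipping cannot increase the Bellman error. Telescoping gives, for every $\pi$,
$$\Big|V_1(s_1)-J_u(\pi)-\sum_h\mathbb E_\pi[V_h-Q_h]\Big|\le\sum_h\mathbb E_\pi|f_h-T_hy_h|.\tag{4}$$

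*Step 1: cost and regret are comparable.* Apply (4) to the plan that defines $g$. Taking an optimal policy, and then $\pi^g$, shows that $|V_1(s_1)-J^*|\le B\tau$. It follows that $|\mathrm{cost}(\pi)-\Delta(\pi)|\le\Delta(\pi)/2+2B\tau$ for every $\pi$. In particular,
$$\mathrm{cost}(\pi)\le2\Delta(\pi)+2B\tau,\qquad \Delta(\pi)\le2\,\mathrm{cost}(\pi)+4B\tau.\tag{5}$$
The gaps observed in a batch total at most $8B\tau m+H\le9B\tau m$. By Lemma A.2(b), its length $n$ and policy cost $c$ satisfy $nc\le20B\tau m$. Now (5) bounds its regret by $44B\tau m$.

*Step 2: each type has a good round.* Assume that the phase is completed. In a round with policy $\pi$, let $\lambda_hm$ be the length of batch $h$. Call the round *bad at $h$* if some $y$, and some $f$ in $\mathcal C_h(y)$ at the start of the round, satisfy
$$\lambda_h\nu_h^\pi\big(U_h^{f,\bar f_{h,y}}\big)>2\tau.$$
This $f$ survived every earlier round of the phase. By Lemma A.3, the rounds that are bad at $h$ satisfy Lemma A.1 with the functions $U_h^{f,\bar f_{h,y}}/2$. There are thus fewer than $d$ of them. Among the $dH$ rounds of either type, at least one is *good*, meaning bad at no step.

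*Step 3: errors in a good round.* If $\lambda_h<1$, the stopping rule and Lemma A.2(b) give $\lambda_h\,\mathrm{cost}(\pi^{(h)})\ge4B\tau$. By (1), in all cases
$$\tau/\lambda_h\le\tau+\mathrm{cost}(\pi)/(4B).$$
Also $|f-f'|\le U_h^{f,f'}+4\tau+4g_h/B$ pointwise. Hence, for any targets $y_h$ and any $f_h\in\mathcal C_h(y_h)$ at the start of a good round,
$$\sum_h\mathbb E_\pi|f_h-\bar f_{h,y_h}|\le6H\tau+\frac{5H}B\mathrm{cost}(\pi)\le16H\tau+\frac{\Delta(\pi)}{20H}=:\mathcal E,\tag{6}$$
where the last inequality uses (5).

Let $u$ be the bonuses of the chosen plan, and let $u'$ be any bonuses allowed for the same type. By Lemma A.3, the plan with bonuses $u'$ that always selects $\bar f_{h,y_h}$ is available. By (3) and (4), its initial value is at least $J_{u'}(\pi')-2H\zeta$ for every $\pi'$. By (3), (4) and (6), the chosen plan has initial value at most $J_u(\pi)+\mathcal E+2H\zeta$. Therefore
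$$J_{u'}(\pi')\le J_u(\pi)+\mathcal E+4H\zeta.\tag{7}$$

*Step 4: a good type I round.* Here (7) gives $\Delta(\pi)\le\mathcal E+4H\zeta$. Since $\zeta\le\tau/64$, we get $\Delta(\pi)\le17H\tau$, and then $\mathrm{cost}(\pi)\le3B\tau$ by (5). By Lemma A.2(b), batch $H+1$ runs all $m$ episodes. By Lemma A.2(c), afterwards
$$\underline J\ge J(\pi)-2\tau\ge J^*-19H\tau.$$

*Step 5: a good type II round.* Take any targets $y_h$ and any $f_h\in\mathcal C_h(y_h)$ at the end of the phase. The confidence sets only shrink, so $u_h'=|f_h-\bar f_{h,y_h}|/(4H)$ was allowed in the good round. Also, (6) and the triangle inequality give $\sum_h\mathbb E_\pi u_h\le\mathcal E/2$. By (7),
$$\frac1{4H}\sum_h\mathbb E_{\pi'}|f_h-\bar f_{h,y_h}|\le\frac{\Delta(\pi')-\Delta(\pi)}{8H}+24H\tau+\frac{3\Delta(\pi)}{40H}+4H\zeta.$$
The coefficient of $\Delta(\pi)$ is negative. Dropping that term and using (3), we obtain
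$$\sum_h\mathbb E_{\pi'}|f_h-T_hy_h|\le\tfrac12\Delta(\pi')+97H^2\tau.$$
Since $B\tau_{j+1}=100H^2\tau$, this proves $(\mathrm I_{j+1})$. ∎

### A.4 Proof of Theorem 1

If no phase is valid, then $64d^\gamma\zeta>1$ or $m_0>K$. The claim then follows from $\mathrm{Regret}(K)\le K$.

Otherwise, Lemma A.4 applies inductively to the valid phases. A phase has $N$ batches, and $\sum_{j:m_j\le K}\tau_jm_j\le2\sqrt{m_0K}$. The regret in valid phases is therefore at most $88BN\sqrt{m_0K}$.

By Lemma A.2(c), we always have $\underline J\le J(\hat\pi)\le J^*$, including in invalid phases. With Lemma A.2(d), this shows that the threshold $\Lambda$ is not crossed in a valid phase. Plans exist in those phases by Lemma A.3. Thus every valid phase is completed unless the $K$ episodes run out.

Before commitment, split each $\Delta(\pi^k)$ as
$$(J^*-\underline J_k)+(\underline J_k-\mathrm{ret}_k)+(\mathrm{ret}_k-J(\pi^k)).$$
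After commitment, $\Delta(\pi^k)\le J^*-\underline J_k$. Consequently
$$\mathrm{Regret}(K)\le\sum_{k\le K}(J^*-\underline J_k)+\Lambda+1+\sqrt{K\iota}.$$

In valid phase $j$, each summand is at most $38H\tau_j$, so these phases contribute at most $76HN\sqrt{m_0K}$. After the last valid phase $j_*$, each summand is at most
$$19H\tau_{j_*}\le38H\max\big\{64d^\gamma\zeta,\ \sqrt{m_0/K}\big\}.$$
Substituting the parameters and using $R\le16d$ proves the theorem. ∎

## Appendix B: Proofs of the Lower Bounds

Notation in this appendix is local, and constants may depend on $p$ and $H$. Set
$$D=H-2,\qquad \sigma=C_1(\log d/d)^{1/(p+2)},\qquad \rho=\sigma^p,\qquad L=\lceil1/(\rho\sigma^2)\rceil.$$
Let $q$ be a prime in $[d^{C_2},2d^{C_2}]$. Each requirement below that $q$ be large has the form $q\ge\sigma^{-O(1)}$. Since $1/\sigma\le d$, we can fix $C_2\ge1$ first. We choose $C_1\ge1$ afterwards and then take $d$ large.

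### B.1 The construction

An action is a univariate polynomial $a$ over $\mathbb F_q$ of degree at most $D$. Thus $A=q^{H-1}$. Fix disjoint sets $\Sigma_2,\dots,\Sigma_{H+1}\subset\mathbb F_q$, each of size $\lfloor q/H\rfloor$, and let $n_0=H^2A^H$.

An instance is specified by two secrets. The first is a bivariate polynomial $\Phi$ of total degree at most $D$. The second is a coloring $\chi:[2n_0]\to\{0,1\}$ that uses each color $n_0$ times.

A state at step $h\ge2$ is a tuple $(h,z,u,Y,x)$ with $z\in\mathbb F_q^2$, $u\in\Sigma_h$, $Y\subseteq\mathbb F_q$, and a *tag* $x\in[2n_0]$. It determines the line $\ell(t)=z+t(1,u)$ and the *flag* $\chi(x)$. An action is *admissible* if $a(0)\in Y$, and *honest* if $a=\Phi\circ\ell$.

From $s_1$, every action leads to uniform $z$ and $u$, the set $Y=\mathbb F_q$, and a uniform tag of color 1. At later steps, action $a$ has the following effect, with all draws independent.

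1. Draw $t\in\mathbb F_q$ and $u'\in\Sigma_{h+1}$ uniformly, and set $z'=\ell(t)$.
2. Draw $Z\subseteq\mathbb F_q$ by including each element independently with probability $\rho$. Set $Y'=Z\cup\{a(t)\}$ if $a$ is admissible, and $Y'=\varnothing$ otherwise.
3. The next flag is 1 exactly when the current flag is 1 and $a$ is honest. Draw a uniform tag of that color.

The only reward is $1/H$, paid at step $H$ for an honest action with flag 1. Hence $J^*=1/H$.

Under every policy, $(z,u)$ at step $h$ is uniform on $\mathbb F_q^2\times\Sigma_h$. At reachable states, flag 1 implies $\Phi(z)\in Y$. Call a state *exceptional* if its flag is 0 although $\Phi(z)\in Y$.

**Lemma B.1.** Under any policy, the state at a given step is exceptional with probability at most $H(\rho+D/q)$. At every other reachable state, the next flag is 1 exactly when the action is honest and admissible.

*Proof.* Consider the last dishonest action before an exceptional state. It must have produced $\Phi(z')\in Y'$. Otherwise the resulting state is not exceptional, and any following honest action is inadmissible, so all later sets are empty.

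A dishonest action agrees with $\Phi\circ\ell$ at no more than $D$ points. It therefore produces $\Phi(z')\in Y'$ with probability at most $\rho+D/q$. A union bound over steps proves the first claim. For the second, the flag of a reachable nonexceptional state equals $\mathbf 1\{\Phi(z)\in Y\}$. ∎

**Lemma B.2** (Hardness). For any $\rho\in[0,1]$ and $K\le A^{H/2}/4$, every algorithm has expected regret at least $K/(2H)$ on some instance.

*Proof.* Draw $\Phi$ and $\chi$ independently and uniformly. Some tag repeats with probability at most $(KH)^2/n_0\le1/16$. Given $\Phi$ and the history, including past flags, a tag that is new is uniform among the unused tags, by symmetry of $\chi$.

Consider a reference process with the same dynamics for $(z,u,Y)$, tags drawn uniformly without replacement, and zero rewards. Its transcript is independent of $\Phi$. We can couple it to the real process until the first repeated tag or positive reward.

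A rewarded episode is honest on $H-1=D+1$ lines with distinct slopes. At most one polynomial of degree at most $D$ has given restrictions to these lines, since the difference of two such polynomials would have $D+1$ distinct linear factors. There are $q^{(D+1)(D+2)/2}=A^{H/2}$ choices of $\Phi$. So some reference episode is honest throughout with probability at most $1/4$.

The real process thus receives any reward with probability at most $1/2$. Its expected total reward is at most $K/(2H)$. ∎

### B.2 Two facts about random lines

Fix $h\in\{2,\dots,H\}$, and let $\ell$ be the line at step $h$. The expectations $\mathbb E_t$ and $\mathbb E_z$ are uniform averages. For every $\psi:\mathbb F_q^2\to[-1,1]$,
$$\Pr\big(|\mathbb E_t\psi(\ell(t))-\mathbb E_z\psi(z)|>\sigma\big)\le\frac{3H}{q\sigma^2}.\tag{8}$$
Indeed, two distinct random points on a uniformly random line form a uniform pair of distinct points. The line average therefore has variance at most $1/q$. The lines with slopes in $\Sigma_h$ make up at least a $1/(3H)$ fraction of all lines, and Chebyshev's inequality gives (8).

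The next lemma is a weak low-degree test in the spirit of [15]. Constant degree permits an elementary proof.

**Lemma B.3.** There is a constant $C_3$ such that the following holds for $0<\beta\le1/2$ and $q\ge\beta^{-C_3}$. Every $\psi:\mathbb F_q^2\to\mathbb F_q$ has a list $\mathcal L$ of at most $\beta^{-C_3}$ polynomials of total degree at most $2D$ with this property. Except with probability $\beta$ over $\ell$, every action that agrees with $\psi\circ\ell$ at $\beta q$ or more points equals $P\circ\ell$ for some $P\in\mathcal L$.

*Proof.* Put $\epsilon=\frac14(\beta^4/8)^{(D+2)^2}$.

*Claim.* Let $\psi':\mathbb F_q^2\to\mathbb F_q$. Suppose that, with probability at least $\beta$, some action agrees with $\psi'\circ\ell$ at $\beta q/2$ or more points. Then a polynomial of total degree at most $2D$ agrees with $\psi'$ on at least a $2\epsilon$ fraction of the plane.

To prove this, fix a best-fitting polynomial of degree at most $D$ on each line. Call $z$ *good for $u$* if the polynomial on its line of slope $u$ matches $\psi'(z)$. A uniform $(z,u)\in\mathbb F_q^2\times\Sigma_h$ is good with probability at least $\beta^2/2$. By Cauchy–Schwarz, some two distinct slopes have a common good set $G$ of density at least $\beta^4/4-1/|\Sigma_h|\ge\beta^4/8$. Use their directions as coordinate axes.

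Draw $x_0,\dots,x_{D+1}$ and $y_0,\dots,y_{D+1}$ independently and uniformly. Two applications of Jensen's inequality show that all pairs $(x_i,y_j)$ lie in $G$ with probability at least $4\epsilon$. Collisions among the coordinates with positive indices have probability at most $(D+1)^2/q\le2\epsilon$. We can therefore fix distinct $x_1,\dots,x_{D+1}$ and distinct $y_1,\dots,y_{D+1}$ so that at least a $2\epsilon$ fraction of pairs $(x_0,y_0)$ complete a grid in $G$.

Let $P$ interpolate $\psi'$ on the fixed grid, with degree at most $D$ in each variable. Take a completing pair $(x_0,y_0)$. Interpolation along the rows gives $P(x_0,y_j)=\psi'(x_0,y_j)$ for $j\ge1$. Interpolation along column $x_0$ then gives $P(x_0,y_0)=\psi'(x_0,y_0)$. This proves the claim.

Now let $\mathcal L$ contain all polynomials of total degree at most $2D$ that agree with $\psi$ on at least an $\epsilon$ fraction of the plane. Distinct members agree with each other on at most a $2D/q$ fraction. For large $q$, inclusion–exclusion gives $|\mathcal L|\le2/\epsilon$.

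Form $\psi'$ by resampling $\psi$ uniformly wherever it agrees with a member of $\mathcal L$. Any polynomial of degree at most $2D$ matches $\psi'$ at fewer than $\epsilon q^2$ of the other points. By Hoeffding's inequality, it matches more than $\epsilon q^2$ resampled points with probability at most $\exp(-\epsilon^2q^2/2)$. There are at most $q^{(2D+1)^2}$ such polynomials. Hence we can fix $\psi'$ so that each has agreement below $2\epsilon$.

An action that is not the restriction of a member of $\mathcal L$ loses at most $2D|\mathcal L|\le\beta q/2$ agreements when $\psi$ is replaced by $\psi'$. The contrapositive of the claim finishes the proof. ∎

### B.3 A small class approximates every backup

A member of $\mathcal F$ is specified by polynomials $P_1,\dots,P_n$ of total degree at most $2D$, with $n\le4L$, and numbers $v_0,\dots,v_{n+1}\in\sigma\mathbb Z\cap[0,2]$. Its value is:

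- $v_0$ at $s_1$ and at inadmissible actions;
- $v_i$ at an admissible action $a$, where $i$ is the first index with $a=P_i\circ\ell$;
- $v_{n+1}$ at all other admissible actions.

This class does not depend on the secrets.

**Lemma B.4.** Every instance satisfies Assumption 1 for $\mathcal F$ with $\zeta=12H\sigma$.

*Proof.* At step 1 the backup is constant, so rounding suffices. Fix $h\ge2$ and $V:\mathcal S\to[0,1]$. Let $G_b(z,Y)$ be the average of $V(h+1,z,u',Y,x')$ over $u'\in\Sigma_{h+1}$ and tags $x'$ of color $b$. Define
$$\psi_0(z)=G_0(z,\varnothing),\qquad \psi_1(z)=\mathbb E_ZG_1(z,Z\cup\{\Phi(z)\}),\qquad \psi_2(z)=\mathbb E_ZG_0(z,Z),$$
$$c(z,y)=\mathbb E_ZG_0(z,Z\cup\{y\})-\psi_2(z)\in[-1,1].$$
By Lemma B.1, at a reachable nonexceptional state the backup $r_h+P_hV$ equals
$$\begin{cases}\mathbb E_t\psi_0(\ell(t))&\text{if $a$ is inadmissible},\\ \mathbf 1\{h=H\}/H+\mathbb E_t\psi_1(\ell(t))&\text{if $a$ is admissible and honest},\\ \mathbb E_t\psi_2(\ell(t))+\mathbb E_tc(\ell(t),a(t))&\text{otherwise}.\end{cases}\tag{9}$$

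*Step 1: the coefficients have small norm.* We have
$$c(z,y)=\rho^{-1}\mathbb E_Z\big[G_0(z,Z)(\mathbf 1\{y\in Z\}-\rho)\big].$$
The centered indicators are orthogonal and have variance at most $\rho$. Bessel's inequality gives
$$\sum_yc(z,y)^2\le1/\rho\quad\text{for every }z.\tag{10}$$

*Step 2: few polynomials matter.* For a polynomial $P$ of total degree at most $2D$, let $c_P=\mathbb E_zc(z,P(z))$. Call $P$ *significant* if $|c_P|>\sigma$.

Suppose there were $n=4L$ significant polynomials. At a point where their values are distinct, (10) gives
$$\sum_P|c(z,P(z))|\le\sqrt{n/\rho}\le n\sigma/2.$$
The remaining points have density at most $n^2D/q\le\sigma/2$. Thus $\sum_P|c_P|\le n\sigma$, a contradiction. There are fewer than $4L$ significant polynomials.

*Step 3: these polynomials account for all actions.* By (10), each $z$ has at most $L$ values $y$ with $|c(z,y)|>\sigma$. Choose functions $\varphi_1,\dots,\varphi_L:\mathbb F_q^2\to\mathbb F_q$ whose values at each $z$ include all of them. Apply Lemma B.3 to each function with $\beta=\rho/L$, and let $\mathcal L$ be the union of the lists.

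Call $\ell$ *regular* if both of the following hold:

- the conclusion of Lemma B.3 holds for every $\varphi_i$;
- the line average is within $\sigma$ of the plane average for $\psi_0,\psi_1,\psi_2$, and for $c(\cdot,P(\cdot))$ whenever $P$ is significant or belongs to $\mathcal L$.

The second condition involves $\sigma^{-O(1)}$ functions. By (8), for large $q$ the line is irregular with probability at most $2\rho$.

Suppose that $\ell$ is regular and $|\mathbb E_tc(\ell(t),a(t))|>2\sigma$. Then $|c(\ell(t),a(t))|>\sigma$ for more than a $\sigma$ fraction of $t$. So $a$ agrees with some $\varphi_i\circ\ell$ on at least a $\sigma/L\ge\beta$ fraction. Hence $a=P\circ\ell$ for some $P\in\mathcal L$, and regularity forces $P$ to be significant.

*Step 4: the approximant.* List $\Phi$ first, followed by the significant polynomials. Assign the following values, rounded down to the grid:

- $\mathbb E_z\psi_0$ to inadmissible actions;
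- $\mathbf 1\{h=H\}/H+\mathbb E_z\psi_1$ to $\Phi$;
- $\mathbb E_z\psi_2+c_P\in[0,1]$ to a significant $P$;
- $\mathbb E_z\psi_2$ to the remaining actions.

By (9) and Step 3, this function has error at most $4\sigma$, for every action, at every reachable nonexceptional state with a regular line. Under any policy, the other states have probability at most $2\rho+H(\rho+D/q)\le4H\rho$. The error there is at most 2. The $\|\cdot\|_{h,p}$-norm of the error is therefore at most
$$4\sigma+2(4H\rho)^{1/p}\le12H\sigma.\qquad∎$$

### B.4 Proof of Theorem 2

Counting descriptions gives
$$\log|\mathcal F|=O(L\log q)=O\big(C_2d/C_1^{p+2}\big),$$
which is at most $d$ when $C_1$ is large. Also $d\le A\le d^{O(1)}$.

All functions in $\mathcal F$ are constant on the cells of one partition of the state-action pairs. There is one cell for each admissible triple $(z,u,a)$ and one for everything else. A point is eluder-dependent on any earlier point in its cell. The eluder dimension is thus at most $q^3A+1\le A^3$.

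Lemma B.4 gives part 2 of the theorem, and Lemma B.2 gives part 3. ∎

### B.5 Proof of Theorem 4

Use the same MDPs with $\rho=0$ and any large prime $q$. From step 2 onward, $Y'$ is empty or a singleton. Let $\phi(s,a)$ be the law of $(z',Y')$. It does not depend on the secrets and has dimension $n=q^2(q+1)$.

Define a linear MDP that draws $(z',Y')$ from $\phi(s,a)$, and then draws a uniform slope and a uniform tag of color $\mathbf 1\{\Phi(z')\in Y'\}$. Its reward at step $H$ is $\Pr(\Phi(z')\in Y')/H$, which is linear in $\phi$. Its other rewards are zero. At step 1, use any fixed feature and the true transition law.

By Lemma B.1, the transition and reward errors are at most $D/q$ at reachable nonexceptional states. Exceptional states have probability at most $HD/q$, and the errors there are at most one. Both errors therefore have $\|\cdot\|_{h,p}$-norm at most
$$D/q+(HD/q)^{1/p}=O_H\big(n^{-1/(3p)}\big).$$
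Lemma B.2 supplies the regret bound. ∎

## Appendix C: Auxiliary Lemma

**Lemma C.1.** Let $\Gamma\in\mathbb R^{d\times k}$ with $k\ge d$, and let $W\in\mathbb R^{k\times d}$ have rows of Euclidean norm at most one. Then
$$|\det(\Gamma W)|\le\mathrm{vol}\big(\Gamma[0,1]^k\big).$$

*Proof.* The zonotope volume formula [18] states that $\mathrm{vol}(\Gamma[0,1]^k)=\sum_{|I|=d}|\det\Gamma_I|$, where $\Gamma_I$ consists of the columns indexed by $I$. By Cauchy–Binet, $\det(\Gamma W)=\sum_I\det\Gamma_I\det W_I$, where $W_I$ consists of the corresponding rows. Hadamard's inequality gives $|\det W_I|\le1$. ∎
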